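\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcJ}{\mathcal{J}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defn}{Definition}

\title{\LARGE \bf Sufficing and maximizing on smooth reward landscapes:\\ a zero--one law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sufficing agent ranks its options by a posterior quantile of fixed level $1-\delta$, whereas a myopic maximizer ranks them by expected utility. We study where these agents end up when the mean rewards form a smooth Gaussian landscape. For every $\delta<1/2$ and in every dimension, the sufficing agent converges with probability one to a strict local maximum. It never stops exploring, and its regret relative to that peak is $\sqrt T$ up to logarithmic factors, an order that no policy can improve. It learns the height, slope and curvature of the peak exactly, and no other linear functional. In contrast, on a one-dimensional landscape every myopic maximizer, however risk seeking, converges to a critical point with probability zero. Both results rest on a principle that we prove for arbitrary policies: an agent cannot learn the location of a peak without learning its entire Hessian.
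\end{abstract}

\section{Introduction}
Many engineered systems improve themselves by trying a setting, observing a noisy reward, and adjusting. The rules they use are rarely the ones for which global optimality can be proved. It is therefore useful to know what a simple rule achieves, and what distinguishes one simple rule from another.

Simon \cite{Simon} proposed satisficing as an alternative to the maximization of expected utility. Reverdy, Srivastava and Leonard \cite{RSL} formalized it for bandit problems and separated two of its aspects. \emph{Satisfaction} asks for a mean reward above a threshold $\mcM$, and \emph{sufficiency} asks for confidence $1-\delta$ in place of certainty. Their sufficing algorithms are versions of the Upper Credible Limit (UCL) algorithm \cite{UCL,KCG} with a frozen credibility level, as in interval estimation \cite{Kaelbling}. In their account, the mark of a sufficing agent is that its exploration comes to an end. That analysis concerns finitely many arms and an uninformative prior. However, a main attraction of Gaussian priors is that they describe correlation among arms. The robots of \cite{Cully}, which motivate \cite{RSL}, use a fixed credibility level with a smooth Gaussian process prior.

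For such priors, the standard theory \cite{Srinivas} lets the credibility level tend to one. Regret of order $\sqrt T$, up to logarithms, is known in one dimension \cite{Scarlett}, and for sufficiently smooth kernels in general \cite{Iwazaki}. The closest work on fixed levels is that of Ben Yahmed \emph{et al.} \cite{BAJC}, which follows \cite{AJP}. They show that any positive confidence width gives sublinear regret in linear bandits with smooth, strongly convex action sets. In that setting there is one peak and there are no saddles. On general landscapes, guarantees of stationarity have been obtained for algorithms designed to estimate gradients \cite{Wu}.

A separate literature shows that maximizers can stop learning too soon \cite{Rothschild,EK,ABHJ}. In particular, myopic rules in parametric regression models converge to a wrong action with positive probability \cite{LR,dBZ,KZ}. Such a statement allows the rule to succeed on most runs.

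In this paper we show that smooth landscapes separate the two kinds of agent completely. On a circle of arms,
\[
\P[\text{the chosen arms converge to a local maximum}]=
\begin{cases}
1 & \text{for every $\delta$-sufficing agent with } \delta<1/2,\\
0 & \text{for every myopic expected-utility maximizer.}
\end{cases}
\]
The second case includes the greedy rule, which is the endpoint $\delta=1/2$ of the first. We prove the first case in every dimension, and we determine what the sufficing agent pays and what it learns. Its exploration does not end. On a continuum, it is the satisfaction threshold that can stop the search.

The source of the separation is that a quantile rewards uncertainty in proportion to the standard deviation, while an expected utility rewards it in proportion to the variance. This is the distinction between first- and second-order risk attitudes \cite{SS}; compare also \cite{RS}. It follows quickly that a sufficing agent reaches a critical point. Excluding saddles is harder. The agent's experiments have size about $t^{-1/4}$, so the information they give about curvature is at the border between finite and infinite. Moreover, the agent chooses their directions, and experiments along the coordinate axes would never reveal a mixed derivative.

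We resolve this without following the dynamics. Conditioning a Gaussian field on having a critical point weights its law by the determinant of the Hessian, an effect that goes back to Kac and Slepian \cite{KS}. The agent's limit belief, on the other hand, is Gaussian. If the agent knows where the critical point is, both descriptions apply, and they are compatible only if the determinant is known. To our knowledge this argument and the resulting zero--one law are new.

Section II sets up the problem. Section III proves two constraints on every policy. Section IV treats sufficing and satisficing agents, Section V treats maximizers, and Section VI concludes.

\section{The bandit problem with smoothly correlated rewards}
The arms are the points of the torus $\mcX=\bbR^d/\mathbb Z^d$; Remark~\ref{rem:cube} discusses boundaries. At time $t\ge1$ the agent picks $x_t$ and receives $r_t=m(x_t)+\varepsilon_t$. The $\varepsilon_t$ are standard normal, independent of each other and of $m$. A \emph{policy} chooses $x_{t+1}$ as a Borel function of the past and of an independent random seed. Let $\mcF_t$ be generated by the seed and the first $t$ observations. We write $\omega$ for the entire history, which generates $\mcF_\infty$.

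The letters $c$ and $C$ denote positive finite constants that do not depend on time. In the almost sure estimates of Sections IV and V they may depend on the realization.

\subsection{Prior}
The mean reward $m$ is drawn from a Gaussian process prior that is known to the agent. We assume the following throughout.
\begin{itemize}
\item[(A1)] For some $\alpha\in(0,1]$, almost surely $m\in C^{2,\alpha}(\mcX)$.
\item[(A2)] For $x\ne y$, the Gaussian vector formed by $m(x)$, $\nabla m(x)$, the distinct entries of $\nabla^2m(x)$, $m(y)$ and $\nabla m(y)$ is nondegenerate.
\end{itemize}
Both hold for the periodized squared exponential kernel and for periodized Mat\'ern kernels of smoothness $\nu>2$. In these cases (A2) holds because all Fourier coefficients of the kernel are positive.

Bulinskaya's lemma \cite[Prop.~6.11]{AW} states that a $C^1$ random map from an open subset of $\bbR^n$ to $\bbR^{n+1}$, whose values have locally uniformly bounded densities, almost surely misses any given point. Apply it to $(\nabla m(x),\nabla m(y),m(x)-m(y))$ for $x\ne y$, and to $(\nabla m(x),m(x))$. It shows that almost surely distinct critical points of $m$ have distinct values, and that any given number is almost surely not a critical value.

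\subsection{Inference update}
Let $\mcH$ be the reproducing kernel Hilbert space of the prior covariance, and let $\phi(x)\in\mcH$ represent evaluation at $x$. By (A1) and Fernique's theorem, $\phi:\mcX\to\mcH$ is of class $C^{2,\alpha}$. Each $\ell\in\mcH$ represents a linear functional of $m$; for example, $\partial_e\phi(x)$ represents $\partial_em(x)$. The posterior covariance of two functionals is
\[
\langle \ell,\ell'\rangle_t=\langle\ell,V_t^{-1}\ell'\rangle,\qquad V_t=I+\sum_{s\le t}\phi(x_s)\otimes\phi(x_s).
\]
The posterior standard deviation $|\ell|_t$ therefore satisfies
\begin{equation}\label{eq:var}
|\ell|_t^2=\sup_{h\in\mcH\setminus\{0\}}\frac{\langle\ell,h\rangle^2}{\|h\|^2+\sum_{s\le t}h(x_s)^2}.
\end{equation}
It decreases to a Hilbert seminorm $|\ell|_\infty\le\|\ell\|$. We say that $\ell$ is \emph{learned} if $|\ell|_\infty=0$.

Let $\mu_t$ be the posterior mean, $\sigma_t(x)=|\phi(x)|_t$, and $w_t=\sigma_t(x_{t+1})$. Given $\mcF_t$, the innovation $\xi_t=r_{t+1}-\mu_t(x_{t+1})$ has law $\mathcal N(0,1+w_t^2)$, and
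\begin{equation}\label{eq:update}
\mu_{t+1}(x)=\mu_t(x)+\xi_t\langle\phi(x),\phi(x_{t+1})\rangle_{t+1},\qquad
\langle\ell,\phi(x_{t+1})\rangle_{t+1}=\frac{\langle\ell,\phi(x_{t+1})\rangle_t}{1+w_t^2}.
\end{equation}
Note that $V_{t+1}$ is $\mcF_t$-measurable.

As in \cite{Srinivas}, we measure information by $\gamma_T=\log\det V_T=\sum_{t<T}\log(1+w_t^2)$. For $T\ge2$ and any finite-dimensional subspace $S\subset\mcH$,
\begin{equation}\label{eq:gamma}
e^{\gamma_T}\ge cT,\qquad \sum_{t<T}w_t^2\le C\gamma_T,\qquad
\gamma_T\le C\dim(S)\log T+\sum_{t\le T}\dist(\phi(x_t),S)^2.
\end{equation}
The first bound follows from $\det V_T\ge\tr(V_T-I)$, and the second from the boundedness of $w_t$. For the third, split the Gram matrix of the $\phi(x_t)$ as $G_1+G_2$ according to $S\oplus S^\perp$, and use $\log\det(I+G_1+G_2)\le\log\det(I+G_1)+\tr G_2$.

\subsection{Limit beliefs}
Martingale convergence of beliefs is a classical tool in adaptive estimation \cite{Sternby,EK}. We need the following form of it, which does not use (A2).

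\begin{lemma}[Limit beliefs]\label{lem:limit}
For any policy and any Gaussian prior with paths in $C^j$, $j\ge2$, the following hold almost surely:
\begin{enumerate}
\item $\mu_t\to\mu_\infty$ in $C^j$, and $\sigma_t\to\sigma_\infty=|\phi(\cdot)|_\infty$ uniformly;
\item given $\mcF_\infty$, the process $m$ is Gaussian with mean $\mu_\infty$ and covariance $\langle\phi(x),\phi(y)\rangle_\infty$;
\item $\sigma_\infty(y)=0$ at every accumulation point $y$ of $(x_t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The means form a closed martingale in the separable Banach space $C^j$, and the $\sigma_t$ are uniformly Lipschitz. This gives 1). By \cite[Prop.~2.9]{BBG}, applied conditionally on the seed, the law of $m$ given $\mcF_\infty$ is Gaussian with the limiting mean and covariance. This gives 2).

For 3), choose $n$ times $s$ with $|x_s-y|\le1/n$, and let $\ell$ be the average of the corresponding $\phi(x_s)$. By \eqref{eq:var} and the Cauchy--Schwarz inequality, $|\ell|_\infty\le n^{-1/2}$. Hence $\sigma_\infty(y)\le n^{-1/2}+C/n$ for every $n$.
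\end{proof}

\subsection{Decision heuristics}
Let $\Phi$ be the standard normal distribution function.

\begin{defn}[Sufficing agent]
For $\delta\in(0,1/2)$ and $z=\Phi^{-1}(1-\delta)>0$, a \emph{$\delta$-sufficing agent} picks a maximizer $x_{t+1}$ of
\[ Q_t(x)=\mu_t(x)+z\sigma_t(x). \]
\end{defn}
This is the $\delta$-sufficing UCL algorithm of \cite{RSL}, with $\delta$ written for their $\delta/2$.

\begin{defn}[Myopic maximizer]\label{def:max}
A \emph{myopic maximizer} picks a maximizer $x_{t+1}$ of $U(\mu_t(x),\sigma_t^2(x))$, where $U\in C^3(\bbR\times[0,\infty))$ and $\partial_1U>0$.
\end{defn}
Definition~\ref{def:max} covers maximization of $\E[u(r_{t+1})\mid\mcF_t]$ for every nondecreasing, nonconstant utility $u$ of at most exponential growth. Indeed, in that case $U(\mu,v)=\E[u(\mu+\sqrt{1+v}\,\varepsilon_1)]$ is smooth. Examples are the greedy rule, the index $\mu_t+\theta\sigma_t^2$ for any real $\theta$, and the predictive probability of the event $r_{t+1}\ge M$, which is called happiness in \cite{RSL}. The information bonus $\mu_t+\theta\log(1+\sigma_t^2)$ is covered as well. UCL with a growing credibility level belongs to neither class.

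\section{Constraints on every policy}

\subsection{Conditioning on a critical point}
Fix a policy. Let $\P^y$ be the law of $(m,\omega)$ when $m$ is drawn from the Gaussian conditional law given $\nabla m(y)=0$, and the \emph{unchanged} policy is run on it. Let $p_t(y)$ be the density at zero of $\nabla m(y)$ given $\mcF_t$, under $\P$. Define the finite measure
\[ \Pi(dy,d\omega)=p_0(y)\,dy\,\P^y(d\omega). \]
The next lemma is the weighted Kac--Rice formula \cite[Ch.~6]{AW}. We include the derivation because our weights are only measurable.

\begin{lemma}[Kac--Rice formula]\label{lem:KR}
For every Borel function $G\ge0$,
\begin{equation}\label{eq:KR}
\E\sum_{y:\nabla m(y)=0}G(y,m,\omega)=\int_\mcX p_0(y)\,\E^y\big[|\det\nabla^2m(y)|\,G(y,m,\omega)\big]\,dy.
\end{equation}
\end{lemma}
\begin{proof}
The law of $\omega$ given $m$ is the same on both sides, so we may integrate $\omega$ out. We may also assume that $G$ vanishes for $y$ outside a small neighborhood of a point $y_0$.

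Let $h_1,\dots,h_d$ be an orthonormal basis of the span of the $\partial_i\phi(y_0)$. The matrix $B(y)$ with columns $\nabla h_i(y)$ is invertible near $y_0$. Write $m=m^\perp+\sum_i\zeta_ih_i$, where $\zeta$ has the standard normal density $\varphi$ and is independent of $m^\perp$. Then $y$ is critical exactly when $\zeta=Z(y):=-B(y)^{-1}\nabla m^\perp(y)$. With $m^y=m^\perp+\sum_iZ_i(y)h_i$, we have $DZ(y)=-B(y)^{-1}\nabla^2m^y(y)$. By the area formula for the $C^1$ map $Z$, the left side of \eqref{eq:KR} equals
\[
\int\E\Big[\frac{\varphi(Z(y))}{|\det B(y)|}\,|\det\nabla^2m^y(y)|\,G(y,m^y)\Big]dy.
\]
The fraction is the density at zero of $\nabla m(y)$ given $m^\perp$. By Bayes' rule, this expression is the right side of \eqref{eq:KR}.
\end{proof}

\subsection{Location implies curvature}

\begin{theorem}[Location implies curvature]\label{thm:curv}
Fix any policy and any $\mcF_\infty$-measurable arm $Y$. The following hold almost surely on the event $\{\nabla m(Y)=0\}$:
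\begin{enumerate}
\item $\nabla m(Y)$ is learned;
\item $\nabla^2m(Y)$ and $\nabla^2\mu_\infty(Y)$ have the same nonzero determinant and the same signature;
\item if these matrices are definite, then they are equal and $\nabla^2m(Y)$ is learned.
\end{enumerate}
\end{theorem}
\begin{proof}
Given $\mcF_\infty$, the vector $\nabla m(Y)$ is Gaussian. It therefore vanishes with positive conditional probability only if its mean and covariance vanish. Let $W\in\mcF_\infty$ be the event that they do. Then $W=\{\nabla m(Y)=0\}$ up to a null set, which proves 1).

Let $\kappa_\omega$ be the law of $\nabla^2m(Y)$ given $\omega$ under $\P$, and let $\kappa^y_\omega$ be the law of $\nabla^2m(y)$ given $\omega$ under $\P^y$. Both are Gaussian by Lemma~\ref{lem:limit}. The parameters of $\kappa^y_\omega$ are limits of finite-time posterior parameters, which are Borel in $(y,\omega)$. Taking the point mass at zero wherever these limits fail to exist, we obtain a jointly measurable version that is Gaussian everywhere. Put $\kappa'_\omega=\kappa_\omega^{Y(\omega)}$.

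Apply \eqref{eq:KR} with $G=\mathbf 1(y=Y(\omega))\,g(\omega,\nabla^2m(y))$, where $g\ge0$ is arbitrary. If $\rho$ is the $\omega$-marginal of the restriction of $\Pi$ to $\{y=Y(\omega)\}$, the result is the identity of measures
\[
\mathbf 1_W(\omega)\,\P(d\omega)\,\kappa_\omega(dH)=\rho(d\omega)\,|\det H|\,\kappa'_\omega(dH).
\]
Integrating over $H$ gives $\mathbf 1_W\P=n\rho$, where $n(\omega)=\int|\det H|\,\kappa'_\omega(dH)<\infty$. Hence, for $\P$-almost every $\omega\in W$, we have $n(\omega)>0$ and, by uniqueness of disintegration,
\begin{equation}\label{eq:tilt}
\kappa_\omega(dH)=n(\omega)^{-1}|\det H|\,\kappa'_\omega(dH).
\end{equation}

Fix such an $\omega$. A Gaussian measure gives no mass to a proper affine subspace of its support. The two Gaussian measures in \eqref{eq:tilt} thus have the same support, an affine space $S$ of symmetric matrices. The ratio of their densities on $S$ is the exponential of a polynomial of degree at most two. By continuity,
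\[ |\det H|=e^{q(H)}\quad\text{for all }H\in S, \]
with $q$ a polynomial. The determinant has no zero on the connected set $S$, so the signature is constant there. On any line in $S$ the function $e^q$ is then a nonzero polynomial, which forces $q$ to be constant. The space $S$ contains the mean $\nabla^2\mu_\infty(Y)$ and almost surely contains $\nabla^2m(Y)$, so 2) follows.

If one element of $S$ is definite, all are definite with the same sign. A line $H+sA$, $s\in\bbR$, of such matrices must have $e^\top Ae=0$ for every $e$, so $A=0$. Hence $S$ is a single point, which is 3).
\end{proof}

\subsection{Bound on optimal performance}
Let $D_T(y)=\sum_{t\le T}|x_t-y|^2$. For arms that converge to a nondegenerate peak $y$, this is comparable to the regret relative to $y$, up to an additive constant. The next theorem is a pathwise counterpart of the lower bound on expected regret in \cite{Scarlett}. It applies in any dimension and to all critical points at once.

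\begin{theorem}[Cost of locating a critical point]\label{thm:lower}
For any policy, almost surely every critical point $y$ of $m$ satisfies
\[ \limsup_{T\to\infty}D_T(y)/\sqrt T>0. \]
\end{theorem}
\begin{proof}
By (A2) and compactness, for each $y$ and unit vector $e$ there is $h\in\mcH$ with $h(y)=0$, $\nabla h(y)=e$ and $\|h\|\le C$. Then $|h(x)|\le C|x-y|$, and \eqref{eq:var} gives
\begin{equation}\label{eq:slopeinfo}
|\partial_e\phi(y)|_T^2\ge\frac{c}{1+D_T(y)}.
\end{equation}
Consequently $p_T(y)\le C(1+D_T(y))^{d/2}$.

By Bayes' rule, $p_0(y)\P^y=p_T(y)\P$ on $\mcF_T$. For $\eta>0$, the set $\{y:D_T(y)\le\eta\sqrt T\}$ has diameter at most $2\eta^{1/2}T^{-1/4}$, because $T|y-y'|^2\le2D_T(y)+2D_T(y')$. Therefore
\[
\Pi\big(D_T(y)\le\eta\sqrt T\big)=\E\int p_T(y)\mathbf 1\big(D_T(y)\le\eta\sqrt T\big)\,dy
\le C(1+\eta\sqrt T)^{d/2}\eta^{d/2}T^{-d/4}.
\]
The right side tends to $C\eta^d$. Fatou's lemma and $\eta\downarrow0$ show that $\{D_T(y)=o(\sqrt T)\}$ is $\Pi$-null. By \eqref{eq:KR}, the expected number of critical points with this property is zero.
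\end{proof}

\section{Sufficing agents reach a peak}
Fix $\delta\in(0,1/2)$. We allow an arbitrary policy and work on the event
\[ \mcE=\{x_{t+1}\text{ maximizes }Q_t\text{ for all large }t\}. \]
For a $\delta$-sufficing agent, with any finite initial design and any measurable tie-breaking rule, $\mcE$ is the sure event.

\subsection{The limit of the $\delta$-sufficing UCL algorithm}
We first show that if the agent knows the value of the arm it prefers, then it also knows the slope there. Let $L_t=\sup_{x,|e|=1}\big(|\partial_e^2\mu_t(x)|\big)+z\sup_{x,|e|=1}\|\partial_e^2\phi(x)\|$. By Lemma~\ref{lem:limit}, $\sup_tL_t<\infty$ almost surely.

\begin{lemma}\label{lem:probe}
Let $t\le\infty$ and let $x$ maximize $Q_t$. For every unit vector $e$,
\begin{equation}\label{eq:probe}
\big(|\partial_e\mu_t(x)|+z|\partial_e\phi(x)|_t\big)^2\le4zL_t\sigma_t(x).
\end{equation}
Moreover, let $\mcA$ be the set of maximizers of $Q_\infty$ at which $\sigma_\infty=0$. Almost surely $\mcA$ has at most one element, and such an element is a critical point of $m$ with value $\max Q_\infty$.
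\end{lemma}
\begin{proof}
Choose the sign of $e$ so that $\partial_e\mu_t(x)\ge0$. Taylor's formula and the triangle inequality for $|\cdot|_t$ give, for all $r>0$,
\[
0\ge Q_t(x+re)-Q_t(x)\ge r\big(\partial_e\mu_t(x)+z|\partial_e\phi(x)|_t\big)-2z\sigma_t(x)-L_tr^2/2.
\]
Optimizing over $r$ yields \eqref{eq:probe}.

Condition on $\mcF_\infty$, which fixes $\mcA$. At each $y\in\mcA$, the value $m(y)$ has mean $\max Q_\infty$ and variance zero. By \eqref{eq:probe}, $\nabla m(y)$ has mean zero and variance zero. Thus almost surely $m=\max Q_\infty$ and $\nabla m=0$ on a countable dense subset of $\mcA$, and hence on $\mcA$. Distinct critical points have distinct values, so $\mcA$ has at most one element.
\end{proof}

\begin{theorem}[Sufficing agents reach a peak]\label{thm:peak}
The following hold almost surely on $\mcE$:
\begin{enumerate}
\item $x_t$ converges to an arm $x_\infty$ at which $\nabla m=0$ and $\nabla^2m$ is negative definite;
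\item $m(x_\infty)$, $\nabla m(x_\infty)$ and $\nabla^2m(x_\infty)$ are learned;
\item for every arm $x$, $\P[m(x)>m(x_\infty)\mid\mcF_\infty]\le\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:limit}, $Q_t\to Q_\infty$ uniformly and every accumulation point of $(x_t)$ lies in $\mcA$. By Lemma~\ref{lem:probe}, $x_t$ converges to a critical point $x_\infty$, and
\begin{equation}\label{eq:dominate}
\mu_\infty(x)+z\sigma_\infty(x)\le\mu_\infty(x_\infty)=m(x_\infty)\quad\text{for all }x.
\end{equation}
This gives 3). It also shows that $x_\infty$ maximizes $\mu_\infty$, so $\nabla^2\mu_\infty(x_\infty)$ is negative semidefinite.

Apply Theorem~\ref{thm:curv} with $Y=x_\infty$, defined arbitrarily when the arms do not converge. The matrix $\nabla^2\mu_\infty(x_\infty)$ is nonsingular and hence negative definite. It therefore equals $\nabla^2m(x_\infty)$, which is learned.
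\end{proof}

\subsection{Performance}
Define the regret relative to the peak that is reached, and the space of functionals determined by its height, slope and curvature:
\[
J_T=\sum_{t\le T}\big(m(x_\infty)-m(x_t)\big),\qquad
\mcJ=\operatorname{span}\{\partial^\beta\phi(x_\infty):|\beta|\le2\}.
\]

\begin{theorem}[What a sufficing agent pays and learns]\label{thm:rate}
The following hold almost surely on $\mcE$:
\begin{enumerate}
\item for all large $T$, we have $|x_T-x_\infty|\le CT^{-1/4}(\log T)^{5/4}$ and
\[ c\sqrt T(\log T)^{-3/2}\le J_T\le C\sqrt T(\log T)^{3/2}; \]
\item for all $\ell\in\mcH$,
\[ c\,\dist(\ell,\mcJ)\le|\ell|_\infty\le\dist(\ell,\mcJ). \]
In particular, the learned functionals are exactly those in $\mcJ$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $y=x_\infty$, $u_t=|x_{t+1}-y|$ and $s_t(x)=\max_{|e|=1}|\partial_e\phi(x)|_t$. All estimates below are for large times. First,
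\begin{equation}\label{eq:conf}
|\nabla m(x)-\nabla\mu_t(x)|\le C\sqrt{\log t}\;s_t(x)\quad\text{for all }x.
\end{equation}
On a grid of mesh $1/t$ this follows from the posterior Gaussian tail bound and the Borel--Cantelli lemma. It extends to all $x$ because $\nabla m$, $\nabla\mu_t$ and $s_t$ are Lipschitz uniformly in $t$, while $s_t(x)\ge ct^{-1/2}$ by \eqref{eq:slopeinfo}.

Since $y$ is a nondegenerate critical point, $u_t\le C|\nabla m(x_{t+1})|$. Also $s_t(y)\le s_t(x_{t+1})+Cu_t$. Using \eqref{eq:probe} and \eqref{eq:conf} at $x_{t+1}$, we obtain
\begin{equation}\label{eq:uw}
u_t^2+s_t(y)^2\le Cw_t\log t.
\end{equation}

Next we compare $x_{t+1}$ with $y$. The Hessian at $y$ is learned, so
\[ \sigma_t(x_{t+1})-\sigma_t(y)\le|\phi(x_{t+1})-\phi(y)|_t\le s_t(y)u_t+o(u_t^2). \]
Since $\mu_t\to\mu_\infty$ in $C^2$ and $\nabla^2\mu_\infty(y)$ is negative definite, it follows that
\[ 0\le Q_t(x_{t+1})-Q_t(y)\le\big(|\nabla\mu_t(y)|+zs_t(y)\big)u_t-cu_t^2. \]
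By \eqref{eq:conf} at $y$, this gives $u_t\le C\sqrt{\log t}\,s_t(y)$. The sequence $s_t(y)$ is nonincreasing, and by \eqref{eq:gamma} some $t\in[T/2,T)$ has $w_t^2\le C\gamma_T/T$. Applying \eqref{eq:uw} at that time yields
\begin{equation}\label{eq:point}
s_T(y)^2\le C\log T\sqrt{\gamma_T/T},\qquad u_T^2\le C(\log T)^2\sqrt{\gamma_T/T}.
\end{equation}

We now use the concentration of the chosen arms to bound $\gamma_T$, an idea also used in \cite{Iwazaki}. In \eqref{eq:gamma}, first let $S$ be spanned by the $\phi(x)$ on a grid of mesh of order $T^{-1/(d+2)}$. This gives $\gamma_T\le CT^{d/(d+2)}\log T$, so $u_t\le t^{-c}$ by \eqref{eq:point}. Then \eqref{eq:uw} gives $u_t^{4+2\alpha}=o(w_t^2)$.

Now take $S=\mcJ$. Taylor's formula gives $\dist(\phi(x_{t+1}),\mcJ)\le Cu_t^{2+\alpha}$, so
\[ \gamma_T\le C\log T+C\sum_{t<T}u_t^{4+2\alpha}\le C\log T+o(\gamma_T). \]
Hence $\gamma_T\le C\log T$, and \eqref{eq:point} is the claimed rate of convergence.

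By \eqref{eq:uw} and the Cauchy--Schwarz inequality, $D_T(y)\le C\log T\sqrt{T\gamma_T}$. By \eqref{eq:slopeinfo} and \eqref{eq:point}, $1+D_T(y)\ge c\sqrt T(\log T)^{-3/2}$. Since $cu_t^2\le m(y)-m(x_{t+1})\le Cu_t^2$, statement 1) follows.

The upper bound in 2) holds because $|\cdot|_\infty$ vanishes on $\mcJ$. For the lower bound, let $h$ be the component of $\ell$ orthogonal to $\mcJ$. Then $|h(x_{t+1})|\le C\|h\|u_t^{2+\alpha}$, and $\sum_tu_t^{4+2\alpha}<\infty$ by 1). Substituting $h$ in \eqref{eq:var} gives $|\ell|_t^2\ge c\|h\|^2$ for all $t$.
\end{proof}

By Theorem~\ref{thm:lower}, no policy converges to a peak with regret $o(\sqrt T)$. The sufficing agent is thus efficient up to logarithmic factors for every $\delta<1/2$, with exponents that depend on neither the dimension nor the kernel.

The quantity $\dist(\ell,\mcJ)$ is the standard deviation left after conditioning the prior on the derivatives of order at most two at a single point. Up to a constant factor, infinitely many observations leave the agent as uncertain as that one measurement would. In particular, (A2) gives $\sigma_\infty(x)>0$ for all $x\ne x_\infty$, so the peak fails to be global with positive probability. The parameter $\delta$ controls its rank, since Theorem~\ref{thm:peak} gives
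\[ \E\big[\vol\{x:m(x)>m(x_\infty)\}\big]\le\delta \]
for the $\delta$-sufficing agent.

\subsection{The $(\mcM,\delta)$-satisficing UCL algorithm}
The $(\mcM,\delta)$-satisficing algorithm of \cite{RSL} uses $z=\Phi^{-1}(1-\delta/3)$, which is positive for every $\delta\in(0,1]$. It may pick any arm with $Q_t\ge\mcM$. We consider the version that keeps $x_t$ if $Q_t(x_t)\ge\mcM$ and otherwise moves to a maximizer of $Q_t$.

\begin{theorem}[Outcomes of satisficing]\label{thm:sat}
For every $\mcM\in\bbR$ and $\delta\in(0,1]$, almost surely exactly one of the following occurs:
\begin{enumerate}
\item the agent switches arms finitely often, and its final arm has mean reward at least $\mcM$;
\item the agent converges to a strict local maximum of height less than $\mcM$, and the conclusions of Theorems~\ref{thm:peak} and \ref{thm:rate} hold with $\delta/3$ in place of $\delta$.
\end{enumerate}
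\end{theorem}
\begin{proof}
Call $t$ a search time if $Q_t(x_t)<\mcM$. If there are finitely many search times, the agent ends on an arm $x$ with $m(x)=Q_\infty(x)\ge\mcM$.

Otherwise, the arms chosen at search times accumulate at a point of $\mcA$. By Lemma~\ref{lem:probe}, $\max Q_\infty$ is a critical value of $m$, so almost surely it differs from $\mcM$. If it exceeded $\mcM$, uniform convergence of $Q_t$ would make the agent keep forever the arm chosen at a sufficiently late search time. Hence $\max Q_\infty<\mcM$. All large times are then search times, and $\mcE$ occurs.
\end{proof}

Peaks below the threshold are therefore the only obstacle to satisficing. On the event that there are none, the total shortfall $\sum_t\max\{\mcM-m(x_t),0\}$ is almost surely finite, however little confidence the agent asks for.

\begin{remark}[Boundaries]\label{rem:cube}
If $\mcX$ is a cube, Theorems~\ref{thm:peak}--\ref{thm:sat} hold on the event that $(x_t)$ has no accumulation point on the boundary. Section III is then applied to interior points. In Lemma~\ref{lem:probe} one takes $r=\sigma_t(x)^{1/2}$, or $r\downarrow0$ if $\sigma_t(x)=0$, which changes only the constant in \eqref{eq:probe}.
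\end{remark}

\section{Maximizing agents stall}
We now prove the other half of the zero--one law. A maximizer moves only to the extent that the value at its current arm is correlated with the slope there. We show that this covariance evolves multiplicatively and dies out. The agent then slows down faster than Theorem~\ref{thm:lower} permits for any policy that finds a critical point.

\begin{theorem}[Myopic maximizers miss every peak]\label{thm:stall}
Let $d=1$ and suppose that $m$ has paths in $C^3$. For every myopic maximizer, the probability that $x_t$ converges to a critical point of $m$ is zero. Moreover, almost surely $m(x_t)$ converges to a value strictly below $\max m$.
\end{theorem}
\begin{proof}
Let $E$ be the event that $x_t$ converges to a critical point $y$. Lemma~\ref{lem:limit} and Theorem~\ref{thm:curv} show that, almost surely on $E$,
\[
\mu_\infty''(y)=m''(y)\ne0,\qquad \epsilon_t:=\sum_{j=0}^2|\phi^{(j)}(x_{t+1})|_t\to0.
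\]
Define the functions
\[
A_t=\tfrac12(\sigma_t^2)'=\langle\phi',\phi\rangle_t,\qquad
\lambda_t=2\frac{\partial_2U}{\partial_1U}(\mu_t,\sigma_t^2),\qquad
F_t=\mu_t'+\lambda_tA_t.
\]
They are almost surely bounded in $C^2$, uniformly in $t$. The first-order condition for the agent's choice is $F_t(x_{t+1})=0$. Put $a_t=A_t(x_{t+1})$ and $\Delta_t=x_{t+2}-x_{t+1}$, using a local coordinate near $y$.

\emph{Step 1: the size of a move.} Work on $E$ with $t$ large. Write $x=x_{t+1}$ and $\Xi_t=1+|\xi_t|$. By \eqref{eq:update},
\[
\bar a_t:=A_{t+1}(x)=\frac{a_t}{1+w_t^2},\qquad \mu_{t+1}'(x)=\mu_t'(x)+\bar a_t\xi_t.
\]
The same update changes $\mu_t''(x)$ by at most $\epsilon_tw_t|\xi_t|$, and changes $\lambda_t(x)$ by $O(w_t^2\Xi_t)$. Since $F_t(x)=0$, $w_t\le\epsilon_t$ and $|\bar a_t|\le\epsilon_tw_t$, we obtain
\[
F_{t+1}(x)=\bar a_t\big(\xi_t+O(\epsilon_tw_t\Xi_t)\big),\qquad
F_{t+1}'(x)=-K_t+O(\epsilon_tw_t\Xi_t).
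\]
Here $K_t=-\mu_t''(x)-\lambda_t(x)A_{t+1}'(x)$ is $\mcF_t$-measurable and tends to $-m''(y)$.

We have $F_{t+1}(x+\Delta_t)=0$, and $F_{t+1}'\to m''(y)$ uniformly between $x$ and $x+\Delta_t$. Hence $|\Delta_t|\le C|\bar a_t|\Xi_t$. A second-order expansion of $F_{t+1}$ then gives
\begin{equation}\label{eq:move}
\Delta_t=\frac{\bar a_t}{K_t}\big(\xi_t+O(\epsilon_tw_t\Xi_t^2)\big).
\end{equation}

\emph{Step 2: a multiplicative recursion.} Let $b_t=A_{t+1}'(x)/K_t$, which is $\mcF_t$-measurable and tends to zero. Let $s=|\phi'(x)|_{t+1}\le\epsilon_t$. The identities
\[
A_{t+1}'=|\phi'|_{t+1}^2+\langle\phi'',\phi\rangle_{t+1},\qquad
A_{t+1}''=3\langle\phi'',\phi'\rangle_{t+1}+\langle\phi''',\phi\rangle_{t+1}
\]
show that $s^2\le C(|b_t|+w_t)$, and that $|A_{t+1}''|\le C(\epsilon_ts+w_t\Xi_t)$ between $x$ and $x+\Delta_t$. Also $|\bar a_t|\le sw_t$, so $\Delta_t^2\le C|\bar a_t|sw_t\Xi_t^2$. Expanding $a_{t+1}=A_{t+1}(x+\Delta_t)$ to second order and using \eqref{eq:move}, we find
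\begin{equation}\label{eq:mult}
|a_{t+1}|\le\frac{|a_t|}{1+w_t^2}\Big(|1+b_t\xi_t|+C\epsilon_t(b_t^2+w_t^2)\Xi_t^3\Big).
\end{equation}

\emph{Step 3: the covariance dies out.} Fix a small deterministic $\eta>0$. Define $b_t$ on the whole probability space by the formula above, replacing it by zero if $K_t=0$ or if its modulus exceeds $\eta$. On $E$ this affects finitely many terms. Let
\[ R_t=|1+b_t\xi_t|+\eta(b_t^2+w_t^2)\Xi_t^3, \]
which is almost surely positive.

The conditional variance of $\xi_t$ lies in a fixed compact subset of $[1,\infty)$. Thus $\E[|1+b_t\xi_t|\mid\mcF_t]=1+O(b_t^4)$, and $R_t\ge1+|b_t|$ with conditional probability at least $1-\Phi(1)$. There are therefore deterministic $c_0,C_0>0$, independent of $\eta\le1$, such that
\[
2\E\big[\sqrt{R_t}\mid\mcF_t\big]=\E\big[1+R_t-(\sqrt{R_t}-1)^2\mid\mcF_t\big]
\le2+C_0\eta(b_t^2+w_t^2)-c_0b_t^2.
\]
For $\eta$ small enough, $\E[\sqrt{R_t}\mid\mcF_t]\le(1+w_t^2)^{1/20}$. Then $e^{-\gamma_T/20}\prod_{t<T}\sqrt{R_t}$ is a nonnegative supermartingale, and so is almost surely bounded. On $E$, the last factor in \eqref{eq:mult} is eventually at most $R_t$. Iterating \eqref{eq:mult} gives
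\begin{equation}\label{eq:decay}
|a_t|\le Ce^{-0.9\gamma_t}\le Ct^{-0.9}.
\end{equation}

\emph{Step 4: the agent converges too fast.} We claim that $\sum_tt^{1/4}\Delta_t$ converges almost surely on $E$. The leading terms in \eqref{eq:move} contribute a series of conditionally centered Gaussian variables, taken to be zero when $K_t=0$. On $E$ their conditional variances are $O(t^{-1.3})$, so this series converges.

For the remainders, $\Xi_t^2=O(\log t)$ almost surely. By \eqref{eq:decay} and \eqref{eq:gamma},
\[
t^{1/4}|a_t|w_t\Xi_t^2\le C\big(t^{-0.55}\log t\big)\big(e^{-0.1\gamma_t}w_t\big).
\]
The first factor is square summable. So is the second, because $w_t^2\le C(\gamma_{t+1}-\gamma_t)$ and these increments are bounded. This proves the claim.

Summation by parts now gives $x_{t+1}-y=-\sum_{s\ge t}\Delta_s=o(t^{-1/4})$. Thus $D_T(y)=o(\sqrt T)$ on $E$, and Theorem~\ref{thm:lower} shows that $\P(E)=0$.

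Finally, by Lemma~\ref{lem:limit}, every accumulation point of $(x_t)$ maximizes $U(\mu_\infty,\sigma_\infty^2)$ and lies in $\{\sigma_\infty=0\}$. Almost surely $m=\mu_\infty$ on that set. Since $U(\cdot,0)$ is strictly increasing, all accumulation points have the same mean reward, and $m(x_t)$ converges. If its limit were $\max m$, then $x_t$ would converge to the unique maximizer of $m$, and $E$ would occur.
\end{proof}

The regret of every myopic maximizer is therefore linear with probability one, even on the event that the landscape has a single peak. A variance bonus does not repair this, however large its coefficient. On the same event, a standard deviation bonus with an arbitrarily small positive coefficient gives regret $\sqrt T$ up to logarithmic factors.

\section{Conclusion}
On a smooth landscape, sufficing amounts to local optimization. A fixed credibility level above one half brings the agent to a strict local maximum at a nearly optimal cost, and teaches it exactly the quadratic approximation there. The level bounds the expected fraction of arms that beat this peak, but has no bearing on whether a peak is reached. A satisfaction threshold ends the search unless the agent is caught on a peak below it. Myopic maximization of expected utility, in contrast, almost surely fails to converge to any peak of a one-dimensional landscape.

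Our results are asymptotic, and they hold for almost every landscape under a correctly specified prior. We have proved Theorem~\ref{thm:stall} only for $d=1$. In higher dimensions \eqref{eq:mult} becomes a product of noncommuting matrices, and the supermartingale of Step 3 is no longer available. We expect the theorem to remain true there, and also for the fully rational agent that maximizes discounted reward, but both questions are open.

\end{document}
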